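# The tuning-free dead zone of Kalman filter training is 1+√d for normalized regressors

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A dead zone is added to Kalman filter training so that learning stops once the output error is comparable with the noise bound $\bar\zeta$. We ask how wide it must be if this is to happen for every tuning of the filter. The model is linear in $d$ constant weights, the process covariance is a positive multiple of the identity, and the whole filter is frozen inside the dead zone. For regressors of unit norm, with no excitation assumption, finitely many updates are guaranteed for every tuning if and only if the width is at least $(1+\sqrt d)\bar\zeta$. For regressors that are merely bounded, no width works for every tuning when $d\ge3$. If the covariance is not frozen, no width guarantees bounded weights when $d\ge2$, even without noise.**

## I. Introduction

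The Kalman filter has been used to train neural networks since [11]. Its gain is designed for white noise, while in identification the main disturbance is a modelling error of which only a bound $\bar\zeta$ is known. The classical remedy is a dead zone, in which small errors cause no update [9]. For the normalized gradient algorithm, the width $2\bar\zeta$ is enough in every dimension and for every step size in $(0,1]$ [4].

Guarantees for second-order algorithms usually involve the covariance $P$. The least-squares dead zone of [4] has a width that grows with $P$. In [2] and [3] the weight given to each measurement is computed from the data. [13] obtained the width $2\bar\zeta$ for Kalman training of recurrent networks by choosing the measurement covariance from $P$ at each update. Without a dead zone, [5] proved stability under an excitation condition, and [6] and [14] gave worst-case bounds on the prediction error, with constants that depend on the covariances. A factor $\sqrt d$ multiplies the modelling error in misspecified linear bandits [8], where it is the price of extrapolating to untried actions.

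Rubio and Yu [10] proposed something simpler. They keep the usual constant covariances and use the width $\sqrt3\,\bar\zeta$, whatever those covariances are. Their proof has a gap (Remark 1), but it suggests a natural question: *is there a width that works for every tuning, and what is the smallest one?* We know of no earlier result that establishes such a width.

In this paper the question is answered exactly for regressors of unit norm and isotropic process covariance. The smallest width is $(1+\sqrt d)\bar\zeta$, where $d$ is the number of weights. Sufficiency is proved with the adjoint of the filter and a nonquadratic storage function. Necessity is proved with regressors that rotate at frequencies given by the zeros of a Gegenbauer polynomial. Two further constructions show that the normalization cannot be dropped for $d\ge3$, and that the covariance must be frozen for $d\ge2$.

## II. Recurrent network training with the dead-zone Kalman filter

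In [10] a plant is identified by the recurrent network

$$\widehat x(k+1)=A\widehat x(k)+V_1\sigma[W_1x(k)]+V_2\phi[W_2x(k)]u(k),$$

where $A=\mathrm{diag}(a_i)$ and $|a_i|<1$. After a Taylor expansion in the weights, each state component gives a scalar regression

$$y_k=B_k^T\theta+\zeta_k,\qquad |\zeta_k|\le\bar\zeta . \tag{1}$$

Here $\theta\in\mathbb R^d$ is constant, as in the stability proof of [10], and $\zeta_k$ contains the modelling error and the Taylor remainder. The bound $\bar\zeta>0$ is an assumption. Noise that satisfies it is called *admissible*. We work with (1) throughout, and $|\cdot|$ is the Euclidean norm.

A *tuning* consists of a matrix $P_1>0$, a process covariance $qI$ with $q>0$, and a measurement covariance $r>0$. The last two are called $R_1$ and $R_2$ in [10]. Put $\tilde\theta_k=\theta-\widehat\theta_k$ and

$$e_k=y_k-B_k^T\widehat\theta_k=B_k^T\tilde\theta_k+\zeta_k,\qquad R_k=r+B_k^TP_kB_k,\qquad K_k=P_kB_k/R_k .$$

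The filter with dead-zone width $\delta>0$ makes the *update*

$$\widehat\theta_{k+1}=\widehat\theta_k+K_ke_k,\qquad P_{k+1}=P_k-R_kK_kK_k^T+qI \tag{2}$$

when $|e_k|\ge\delta$. Otherwise it leaves both $\widehat\theta_k$ and $P_k$ unchanged. The *ordinary filter* applies (2) at every step.

A width is *tuning-free* for a class of regressors if the number of updates is finite for every tuning, initial error, admissible noise and regressor sequence in the class. In that case the weights are eventually constant, and eventually $|e_k|<\delta$. By [10, eq. (17)], the identification error of state $i$ is then asymptotically at most $\delta/(1-|a_i|)$.

*Remark 1:* In [10, eq. (32)] the term $(B_k^TP_kB_k)^2/R_k^2$ should be $(B_k^TP_kB_k)^2/(R_kr)$. With this correction, $V_k=\tilde\theta_k^TP_k^{-1}\tilde\theta_k$ satisfies

$$V_{k+1}-V_k\le -e_k^2/R_k+\zeta_k^2/r$$

at an update. This guarantees a decrease only for $e_k^2\ge(R_k/r)\bar\zeta^2$, and $R_k/r$ is unbounded as $r\to0$. So this one-step inequality gives no tuning-free width.

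*Remark 2:* The algorithm of [10] also requires $R_kK_kK_k^T\ge qI$ for an update. The left side has rank at most one, so this never holds for $d\ge2$, and we omit it. Also, [10] does not freeze $P_k$. Theorem 4 explains why we do.

*Remark 3:* If $B_k\ne0$ and $|\zeta_k|\le\bar\zeta|B_k|$, dividing (1) by $|B_k|$ gives unit regressors and admissible noise. This amounts to using $r|B_k|^2$ and $\delta|B_k|$ in place of $r$ and $\delta$. Both conditions follow from (1) when one entry of $B_k$ is a constant bias input equal to 1.

## III. Stability analysis

In this section we prove that $(1+\sqrt d)\bar\zeta$ is tuning-free for unit regressors. The first lemma is the standard duality between filtering and linear-quadratic control [7], written for (2).

*Lemma 1:* Let steps $1,\dots,N$ be updates, and let $v_1,\dots,v_N$ be real numbers. Starting from $\lambda_{N+1}=0$, define

$$\alpha_k=v_k-K_k^T\lambda_{k+1},\qquad \lambda_k=\lambda_{k+1}+\alpha_kB_k .$$

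Then, with sums over $1\le k\le N$,

$$\sum v_ke_k=\sum\alpha_k\zeta_k+\lambda_1^T\tilde\theta_1, \tag{3}$$

$$\lambda_1^TP_1\lambda_1+\sum\left(q|\lambda_{k+1}|^2+r\alpha_k^2\right)=\sum R_kv_k^2, \tag{4}$$

$$\sum R_k|K_k|^2\le qdN+\operatorname{tr}P_1 . \tag{5}$$

*Proof:* From $\tilde\theta_{k+1}=\tilde\theta_k-K_ke_k$ we get

$$\lambda_k^T\tilde\theta_k=\lambda_{k+1}^T\tilde\theta_{k+1}+v_ke_k-\alpha_k\zeta_k .$$

Completing the square in $\alpha_k$ gives

$$\lambda_k^TP_k\lambda_k+r\alpha_k^2=\lambda_{k+1}^T(P_{k+1}-qI)\lambda_{k+1}+R_kv_k^2 .$$

Summing these identities gives (3) and (4). Summing the trace of (2) gives (5). ■

We will take $v_k=|K_k|\operatorname{sign}e_k$. Then (4) and (5) bound the mean square of $|\lambda_k|$ by about $d$, while $|\alpha_k|\le|K_k|(1+|\lambda_{k+1}|)$. Together with (3), this suggests the constant $1+\sqrt d$. The difficulty is that $|K_k|$ and $|\lambda_{k+1}|$ may be large at the same steps. The next lemma shows that any gain from this is paid for by a storage function.

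*Lemma 2:* Let $a\ge1$, $c=1+a$, $\beta=(2ac)^{-1/2}$ and $h(\ell)=(\ell-a)^2$. Let $u,K,\lambda\in\mathbb R^d$ satisfy $|u|=1$ and $K^Tu=1$. For $\sigma=\pm1$ put

$$\alpha=\sigma|K|-K^T\lambda,\qquad \lambda'=\lambda+\alpha u .$$

Then

$$|\alpha|-c|K|\le\beta\left(|\lambda|^2-a^2\right)+\frac\beta2\left[h(|\lambda'|)-h(|\lambda|)\right]. \tag{6}$$

*Proof:* Put $s=|K|\ge1$, $t=\sqrt{s^2-1}$ and $\nu=\sigma K/s$. Write $\lambda=-z\nu+w$ with $w\perp\nu$. Since $\nu^Tu=\sigma/s$, we have

$$\alpha=\sigma s(1+z),\qquad \lambda'=\nu+w'\ \text{ with } w'\perp\nu,\qquad |w'-w|=t|1+z| .$$

Define

$$\xi=\frac{|1+z|}{c}-1,\qquad \rho=\frac{|w|}c,\qquad \rho'=\frac{|w'|}c,\qquad Y=\frac{|\lambda'|-a}c .$$

Also let $s_*=\sqrt{2a/c}\in[1,\sqrt2)$ and $t_*=\sqrt{s_*^2-1}=\sqrt{a^2-1}/c$. The triangle inequality and $|\lambda'|^2=1+|w'|^2$ give

$$|\rho-\rho'|\le t(1+\xi)\le\rho+\rho',\qquad \rho'^2=t_*^2+s_*^2Y+Y^2 . \tag{7}$$

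The left side of (6) equals $cs\xi$. To bound the right side, note that $G(\ell)=\ell^2-a^2-h(\ell)/2$ is increasing for $\ell\ge0$. Let $\ell_0$ be the length of the plane vector $(a+c\xi,\,c\rho)$. Since $|a+c\xi|=\big||1+z|-1\big|\le|z|$, we have $\ell_0\le|\lambda|$. The triangle inequality gives $h(\ell_0)\le c^2(\xi^2+\rho^2)$. Hence

$$G(|\lambda|)\ge G(\ell_0)\ge2ac\,\xi+\tfrac12c^2(\xi^2+\rho^2).$$

Because $2a\beta=s_*$ and $c\beta=1/s_*$, it is enough to prove

$$2s_*(s-s_*)\xi\le\xi^2+\rho^2+Y^2 . \tag{8}$$

First, consider $\xi>0$. Put $\omega=\xi/(1+\xi)^2$ and

$$\eta=\frac{\omega}{1-\omega}=\frac{\xi}{1+\xi+\xi^2}.$$

We have $2s_*(s-s_*)\le s^2-s_*^2=t^2-t_*^2$. By (7) and the Cauchy–Schwarz inequality, the left side of (8) is therefore at most

$$\omega(\rho+\rho')^2-\xi t_*^2\le\rho^2+\eta\rho'^2-\xi t_*^2 .$$

Using (7) again, with $\eta\le\xi$ and $s_*^2\le2$,

$$\eta\rho'^2-\xi t_*^2\le2\eta|Y|+\eta Y^2\le Y^2+\frac{\eta^2}{1-\eta}.$$

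The last fraction equals $\xi^2/[(1+\xi+\xi^2)(1+\xi^2)]\le\xi^2$. This proves (8).

Now consider $\xi\le0$, and put $\mu=-\xi$. If $s\ge s_*$, then (8) is trivial. Otherwise $t=\tau t_*$ with $0\le\tau<1$ and $t_*>0$.

The function $-Y=(a-\sqrt{1+c^2\rho'^2})/c$ is concave in $\rho'$. It equals $t_*^2$ at $\rho'=0$ and vanishes at $\rho'=t_*$. Hence $|Y|\ge t_*(t_*-\rho')$ for $\rho'\le t_*$, and this is trivially true for larger $\rho'$. By (7), $\rho'\le\rho+t(1-\mu)$, so

$$|Y|+t_*\rho\ge t_*^2(1-\tau+\mu\tau).$$

The Cauchy–Schwarz inequality gives $\rho^2+Y^2\ge(|Y|+t_*\rho)^2/s_*^2$. Therefore

$$\mu^2+\rho^2+Y^2\ge\mu^2+\frac{t_*^4(1-\tau)^2+2t_*^4\mu\tau(1-\tau)}{s_*^2}\ge2\mu t_*^2(1-\tau)\left(\frac1{s_*}+\frac{\tau t_*^2}{s_*^2}\right).$$

Since $s\ge1$, the left side of (8) satisfies

$$2\mu s_*\,\frac{t_*^2(1-\tau^2)}{s_*+s}\le2\mu t_*^2(1-\tau)\,\frac{s_*(1+\tau)}{s_*+1}.$$

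It remains to show that

$$\frac{s_*(1+\tau)}{s_*+1}\le\frac1{s_*}+\tau\left(1-\frac1{s_*^2}\right).$$

Both sides are affine in $\tau$. At $\tau=0$ and at $\tau=1$ the inequality reduces to $s_*^2\le s_*+1$, which holds because $1\le s_*<\sqrt2$. ■

*Theorem 1:* Let $|B_k|=1$ for all $k$, and let $\delta\ge(1+\sqrt d)\bar\zeta$. For every tuning and every admissible noise, the dead-zone filter makes finitely many updates. Their number is bounded by a constant that depends only on $d$, the tuning and $|\tilde\theta_1|/\bar\zeta$.

*Proof:* Dividing $P_k,q,r$ by $q$ and rescaling the data, we may take $q=\bar\zeta=1$. Delete the steps that are not updates, and restart the count after the first update. Then $P_k\ge I$ for all $k$. The new initial values are bounded in terms of the old ones.

Put $a=\sqrt d$ and $c=1+a$. Suppose that there are $N$ updates, so that $|e_k|\ge c$ for $k\le N$. Constants in $O(\cdot)$ depend only on the quantities in the statement. Let

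$$\gamma_k=K_k^TB_k=1-\frac r{R_k},\qquad J=\sum\frac1{R_k}.$$

Since $R_k\ge r+1$,

$$0<\gamma_k<1,\qquad \frac{1-\gamma_k}{\gamma_k}\le r,\qquad |K_k|\ge\gamma_k . \tag{9}$$

*Step 1: a bound on $J$.* Apply Lemma 1 with $v_k=e_k/R_k$, and put $E=\sum e_k^2/R_k$. We have $\alpha_k^2\le2|\lambda_k|^2+2|\lambda_{k+1}|^2$. So (4) gives $E\ge(r+\frac14)\sum\alpha_k^2$ and $E\ge|\lambda_1|^2$. By (3),

$$E\le\sqrt{NE/(r+\tfrac14)}+|\tilde\theta_1|\sqrt E .$$

Since $E\ge c^2J$, it follows that

$$J\le\frac{4N}{c^2}+O(\sqrt N),\qquad rJ\le\frac N{c^2}+O(\sqrt N). \tag{10}$$

*Step 2: lower bounds on the $\alpha_k$.* From now on apply Lemma 1 with $v_k=|K_k|\operatorname{sign}e_k$, and write $\ell_k=|\lambda_k|$. By (4) and (5),

$$\ell_1^2+\sum\left(\ell_{k+1}^2+r\alpha_k^2\right)\le dN+\operatorname{tr}P_1 . \tag{11}$$

In particular $\ell_1=O(\sqrt N)$, and (3) gives

$$\sum|\alpha_k|-c\sum|K_k|\ge-O(\sqrt N). \tag{12}$$

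By (9) and (10),

$$\sum|K_k|\ge N-rJ\ge(1-c^{-2})N-O(\sqrt N).$$

Also $(c^2-1)^2=d(a+2)^2\ge9d$. So (12) and the Cauchy–Schwarz inequality give

$$\sum\alpha_k^2\ge\frac{9dN}{c^2}-O(\sqrt N). \tag{13}$$

*Step 3: an upper bound on the $\alpha_k$.* Apply Lemma 2 with

$$u=B_k,\qquad K=K_k/\gamma_k,\qquad \lambda=\lambda_{k+1},\qquad \sigma=\operatorname{sign}e_k .$$

Then $\alpha=\alpha_k/\gamma_k$ and $\lambda_k=(1-\gamma_k)\lambda+\gamma_k\lambda'$. Consequently

$$\gamma_k\left(|\lambda'|^2-\ell_{k+1}^2\right)=\ell_k^2-\ell_{k+1}^2+\frac{1-\gamma_k}{\gamma_k}\alpha_k^2,\qquad \gamma_k\left(|\lambda'|-\ell_{k+1}\right)\ge\ell_k-\ell_{k+1}.$$

With (9), these give

$$\gamma_k\left[h(|\lambda'|)-h(\ell_{k+1})\right]\le h(\ell_k)-h(\ell_{k+1})+r\alpha_k^2 .$$

Moreover $\gamma_k(\ell_{k+1}^2-d)\le\ell_{k+1}^2-d+dr/R_k$. Multiplying (6) by $\gamma_k$, we obtain

$$|\alpha_k|-c|K_k|\le\beta\left(\ell_{k+1}^2-d+\frac{dr}{R_k}+\frac r2\alpha_k^2\right)+\frac\beta2\left[h(\ell_k)-h(\ell_{k+1})\right].$$

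Sum over $k$. The last terms telescope, and $h(\ell_1)-h(0)\le\ell_1^2$. Using (11), and then (10) and (13),

$$\sum|\alpha_k|-c\sum|K_k|\le\beta\operatorname{tr}P_1+\beta r\left(dJ-\frac12\sum\alpha_k^2\right)\le-\frac{\beta rd}{2c^2}N+O(\sqrt N).$$

Comparison with (12) gives $N=O(\sqrt N)$, so $N$ is bounded. ■

*Remark 4:* Theorem 1 holds for each data sequence separately. The regressors may therefore depend on past estimates, as they do in the extended Kalman filter. The theorem also applies to the ordinary filter: for unit regressors and every tuning,

$$\liminf_{k\to\infty}|e_k|\le(1+\sqrt d)\bar\zeta .$$

Otherwise a tail of its run would be a run of the dead-zone filter with infinitely many updates.

## IV. Worst-case examples

The examples below are exact constructions for (1). We do not claim that a particular network generates them. The first lemma transfers an example from one initial covariance to another.

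*Lemma 3:* Let $0<b_0\le|B_k|\le1$. Suppose that the ordinary filter has a bounded run $(P_k^\circ,\tilde\theta_k^\circ)$ with $P_1^\circ>0$, admissible noise and $\inf_k|e_k^\circ|>\delta$. Let $P_1>0$ satisfy

$$r\delta\le\bar\zeta\,b_0^2\min\{q,\lambda_{\min}(P_1)\}.$$

Then, for some initial error and admissible noise, the dead-zone filter started at $P_1$ with the same regressors updates at every step.

*Proof:* Scale the given errors and noise by a factor slightly less than one, so that $|e_k^\circ|\ge\delta$ and $\sup_k|\zeta_k^\circ|<\bar\zeta$. The covariance update is $P_{k+1}=F_k(P_k)$, where

$$F_k(P)=qI+\min_K\left[(I-KB_k^T)P(I-KB_k^T)^T+rKK^T\right] \tag{14}$$

and the minimum is in the matrix order. Thus $F_k$ is monotone. Also $F_k(tP)\le tF_k(P)-(t-1)qI$ for $t\ge1$, with the reverse inequality for $0<t\le1$.

Let $P_k^\circ\le\bar pI$ for all $k$, and let $P_k$ be generated from $P_1$ by (14). If $t_-P_k^\circ\le P_k\le t_+P_k^\circ$ with $t_-\le1\le t_+$, the same holds at step $k+1$ with $t_\pm-1$ multiplied by $1-q/\bar p$. Hence $K_k-K_k^\circ\to0$ geometrically.

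For $k\ge k_0$ define

$$e_k=e_k^\circ,\qquad \tilde\theta_k=\tilde\theta_k^\circ+\sum_{j\ge k}(K_j-K_j^\circ)e_j^\circ,\qquad \zeta_k=e_k-B_k^T\tilde\theta_k .$$

These satisfy (2), and the noise is admissible if $k_0$ is large.

For $k<k_0$ proceed backward. Choose $\zeta_k=\pm\bar\zeta$ with the sign of $B_k^T\tilde\theta_{k+1}$, and put

$$e_k=\frac{R_k}r\left(B_k^T\tilde\theta_{k+1}+\zeta_k\right),\qquad \tilde\theta_k=\tilde\theta_{k+1}+K_ke_k .$$

Then $e_k=B_k^T\tilde\theta_k+\zeta_k$ and $|e_k|\ge\bar\zeta R_k/r\ge\delta$. ■

*Theorem 2:* Let $d\ge1$, $\delta<(1+\sqrt d)\bar\zeta$, $q>0$ and $P_1>0$. For every sufficiently small $r>0$ there are unit regressors, admissible noise and an initial error for which the dead-zone filter updates at every step.

*Proof:* Put $\kappa=d+\sqrt d$. Following Stieltjes's electrostatic method [12, Sec. 6.7], choose real $x_1,\dots,x_d$ that maximize

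$$\prod_{i<j}|x_i-x_j|\prod_j(1+x_j^2)^{-\kappa/2}.$$

This function tends to zero at infinity because $\kappa>d-1$. So a maximum exists, and its coordinates are distinct.

Let $D(x)=\prod_j(x-x_j)$. The stationarity conditions say that $(1+x^2)D''-2\kappa xD'$ vanishes at every $x_j$. Its leading coefficient is $d(d-1)-2\kappa d=-\kappa^2$. Hence

$$(1+x^2)D''-2\kappa xD'+\kappa^2D=0 . \tag{15}$$

The numbers $j(j-1)-2\kappa j$, $0\le j\le d$, are distinct, so (15) has only one monic solution of degree $d$. Thus $D$ is even or odd.

The points $z_j=(x_j-i)/(x_j+i)$ are therefore distinct, lie on the unit circle, differ from 1, and form a set closed under conjugation. Choose a real orthogonal matrix $U$ with these eigenvalues. Choose a real unit vector $b$ whose squared components $\mu_j$ in an orthonormal eigenbasis are proportional to $|1-z_j|^2$. Define

$$B_k=U^kb,\qquad S(z)=\sum_j\frac{\mu_j}{|z-z_j|^2}.$$

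Note that $S(1)\ge\frac14$. For $z=(x-i)/(x+i)$ with $x$ real, (15) gives

$$\frac{S(z)}{S(1)}=\frac{1+x^2}d\sum_j\frac1{(x-x_j)^2}=\frac{(1+x^2)(D'^2-DD'')}{d\,D^2}=\frac{|H(x)|^2}{d\,D(x)^2},$$

where $H=(x+i)D'-\kappa D$.

Let $\langle\cdot\rangle$ denote the mean over the unit circle, which in the variable $x$ has density $1/[\pi(1+x^2)]$. By Jensen's formula, $\langle\log|x-w|\rangle\ge\log|w+i|$ for every complex $w$, with equality for real $w$. Apply this to the factors of $H$ and $D$. Since $H(-i)=-\kappa D(-i)$,

$$\exp\langle\log S\rangle\ge\frac{\kappa^2}dS(1)=(1+\sqrt d)^2S(1). \tag{16}$$

The pair $(U^T,b^T)$ is observable. We use the following facts on the steady-state filter [1, Ch. 4]. The equation

$$U\Pi U^T=\Pi-Rgg^T+qI,\qquad R=r+b^T\Pi b,\qquad g=\Pi b/R,$$

has a stabilizing solution $\Pi>0$. The function $T(z)=1+b^T(zU-I)^{-1}g$ is a ratio of monic polynomials of degree $d$, with zeros inside the unit circle and poles at the $z_j$. On the circle it satisfies $R|T|^2=r+qS$.

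Jensen's formula gives $\langle\log|T|\rangle=0$, so

$$R=\exp\langle\log(r+qS)\rangle\ge q\exp\langle\log S\rangle .$$

Now put $e=\bar\zeta/T(1)$. The ordinary filter has the bounded run

$$P_k^\circ=U^k\Pi U^{-k},\qquad \tilde\theta_k^\circ=-e\,U^k(U-I)^{-1}g,\qquad \zeta_k^\circ=\bar\zeta,\qquad e_k^\circ=e .$$

By (16),

$$|e|=\bar\zeta\sqrt{\frac R{r+qS(1)}}\ge\frac{(1+\sqrt d)\,\bar\zeta}{\sqrt{1+4r/q}} .$$

For small $r$ this exceeds $\delta$, and Lemma 3 applies. ■

*Remark 5:* Theorems 1 and 2 show that a width is tuning-free for unit regressors exactly when $\delta\ge(1+\sqrt d)\bar\zeta$. In particular $\sqrt3\,\bar\zeta$ is too small in every dimension. The substitution $x=\cot\varphi$ turns (15) into Gegenbauer's equation for $D(\cot\varphi)\sin^d\varphi$. The eigenvalues of $U$ are thus $e^{\pm2i\varphi_j}$, where the $\cos\varphi_j$ are the zeros of $C_d^{(1+\sqrt d)}$. For $d=2$, the extremal regressor turns through $135^\circ$ at each step.

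*Theorem 3:* Let $d\ge3$, and let $\delta>0$, $q>0$ and $P_1>0$ be arbitrary. For every sufficiently small $r>0$ there are periodic regressors with $0<|B_k|\le1$, admissible noise and an initial error for which the dead-zone filter updates at every step.

*Proof:* We use regressors supported on the first three coordinates. The errors then depend only on those coordinates of $\tilde\theta_k$ and on the leading $3\times3$ block of $P_k$. So we may take $d=3$, with standard basis $f_1,f_2,f_3$. We may also take $q=1$.

First we build a periodic run of the ordinary filter with $r=0$. In that case an update with regressor $u$ and noise $\zeta$ leaves $u^T\tilde\theta=-\zeta$. Let $n$ be a large even integer, and start from

$$P=\mathrm{diag}(4,\ n/3+2,\ 1),\qquad \tilde\theta=f_2 .$$

(a) For $n-2$ steps use $f_1+\varepsilon f_2$ and $f_1$ alternately, with zero noise. Fix $\varepsilon>0$ so small that the second coordinate of $\tilde\theta$ stays above $\frac12$. Each error is $\pm\varepsilon$ times that coordinate, so it is nonzero. At the end, $\tilde\theta=Xf_2$ with $X>\frac12$, and $P$ is diagonal with first entry $1$ and third entry $n-1$.

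(b) Use $f_2$ with noise $\zeta=3/\sqrt n$. The error is $X+\zeta>\frac12$. Afterwards $\tilde\theta=-\zeta f_2$ and $P=\mathrm{diag}(2,1,n)$.

(c) Use $f_2+f_3/\sqrt n$ with zero noise. The error is $-\zeta$. Afterwards

$$\tilde\theta=\frac\zeta2\left(-f_2+\sqrt n\,f_3\right),\qquad P=\begin{pmatrix}3&0&0\\0&3/2&-\sqrt n/2\\0&-\sqrt n/2&n/2+1\end{pmatrix}.$$

(d) Use $f_2$ with zero noise. The error is $-\zeta/2$. Afterwards

$$\tilde\theta=\frac{\zeta\sqrt n}3f_3=f_3,\qquad P=\mathrm{diag}(4,\ 1,\ n/3+2).$$

This is the starting state with coordinates 2 and 3 exchanged. Repeating the steps with that exchange gives a periodic run. Every error is nonzero, and at every step the noise is at most $6/\sqrt n$ times the error in modulus.

When $r=0$, multiplying a regressor and its noise by the same positive number does not change the state. Do this so that every error has modulus $2\delta$. The noise is then admissible if $\sqrt n\ge12\delta/\bar\zeta$. Finally divide all regressors, and multiply $\tilde\theta$, by one constant so that $|B_k|\le1$.

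We now pass to $r>0$. Let $P_k^*$ and $K_k^*$ be the periodic covariances and gains just constructed. Fix $t>1$. For small $r$, (14) gives

$$F_k(P_k^*)\ge P_{k+1}^*,\qquad F_k(tP_k^*)\le tP_{k+1}^*-(t-1)I+rK_k^*K_k^{*T}\le tP_{k+1}^* .$$

Iterating over periods from $P_1^*$ therefore gives an increasing sequence, whose limit is a periodic solution between $P_k^*$ and $tP_k^*$. As $t>1$ is arbitrary, the gains of this solution tend to $K_k^*$ when $r\to0$.

Let $\Phi$ be the product of the matrices $I-K_k^*B_k^T$ over a period. By (14) with $r=0$, we have $\Phi P_1^*\Phi^T\le P_1^*-I$, so $\Phi$ has spectral radius less than one. The periodic response to our fixed noise is therefore unique and depends continuously on the gains. For small $r$ its errors exceed $3\delta/2$ in modulus, and Lemma 3 applies. ■

*Theorem 4:* Let $d\ge2$. Suppose that $P_k$ is updated at every step, while $\widehat\theta_k$ is updated only when $|e_k|\ge\delta$. For every tuning, every $\delta>0$ and every initial error with $|\tilde\theta_1|>\delta$, there are unit regressors for which the weights are unbounded, with $\zeta_k\equiv0$.

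*Proof:* Consider any state with $|\tilde\theta|>\delta$. For a large integer $n$, choose orthonormal vectors $u,w$ such that

$$\tilde\theta=(\delta-1/n)u+b_nw,\qquad b_n\ge\sqrt{|\tilde\theta|^2-\delta^2}.$$

Use the regressor $u$ for $n$ steps. The weights do not move, and $u^TPu$ stays bounded. After the first step, each step multiplies $w^TPu$ by a factor between $0$ and $r/(r+q)$. Hence $w^TPu=O(1)$ and $w^TPw=qn+O(1)$.

Next use $B=(\sqrt n\,u+w)/\sqrt{n+1}$. The error is $\delta+b_n/\sqrt n+O(1/n)$, so for large $n$ the weights are updated. At this step $R=O(1)$ and $w^TPB=q\sqrt n+O(1)$. The weights therefore move by at least a positive constant times $\sqrt n$. Choose $n$ so large that $|\tilde\theta|$ at least doubles, and repeat. ■

## V. Conclusions

For unit regressors, isotropic process covariance and a filter frozen inside the dead zone, the smallest width that stops Kalman filter training under every tuning is $(1+\sqrt d)\bar\zeta$. The normalized gradient algorithm needs only $2\bar\zeta$, so the factor $\sqrt d$ is a cost of the Kalman gain itself. Without normalization there is no tuning-free width for $d\ge3$. Without freezing the covariance, no width guarantees bounded weights for $d\ge2$. We have not determined whether a tuning-free width exists for unnormalized regressors in dimension two, nor the exact width when both $d$ and $r/q$ are fixed.
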